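# The Optimal Regret Exponent of a Clocked Finite-Memory Reward Maximiser in a Random Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal policy for a uniformly random Controlled Markov Process with $n$ states and $m$ actions contains $n\log m$ bits of information about it. We ask how quickly an agent can acquire these bits when its entire memory has $K\ge m^n$ states. The agent has a clock and may randomise. It maximises a non-constant discounted reward over episodes which start from a distribution with full support. For fixed $n,m\ge2$ and $K$, we prove that the least expected regret per step after $T$ steps is $\Theta((\log T)^{-E})$, where

$$E=\min\big\{(n(m-1)+1)(K-m^n),\ 2(K-2)\big\}.$$

The two terms come from environments in which all policies nearly tie and environments in which two do. The agent attaining this rate saves memory by storing policies under short names whose meaning depends on the unknown environment.

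**Keywords:** Reinforcement Learning, Finite Memory, Bayesian Regret, Implicit World Models.

## 1 Introduction

### 1.1 How quickly can $n\log m$ bits be learned?

Harwood, Faustino and Altair [1] show that the $m^n$ deterministic policies divide the space of environments into $m^n$ regions of equal volume, according to which policy is optimal. Under a uniform prior, an optimal policy therefore carries $n\log m$ bits about the world. They leave agents with memory to future work.

An agent with memory can start out ignorant and find the optimal policy by experiment. Storing the answer takes $m^n$ memory states. We give the agent $j$ further states and ask how well it can do, on average over the same prior.

The obvious method keeps a champion policy and uses the $j$ spare states to compare it with each rival. Such comparisons resolve differences of order $(\log T)^{-j}$, which leads to a regret bound of order $(\log T)^{-2j}$. One can do much better. In the episodic discounted setting of Section 2, each spare state is worth $n(m-1)+1$ powers of $\log T$ for as long as

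$$j\le \frac{2(m^n-2)}{n(m-1)-1},$$

and two powers thereafter. For example, with ten states and two actions, $1025$ memory states give regret of order $(\log T)^{-11}$, and no agent improves this order.

The exponent is determined by the boundaries between the regions of [1]. These have measure zero and contribute nothing to the mutual information, but the learner's mistakes happen near them.

### 1.2 Related work

Several papers study what can be recovered about an environment from an agent that is already competent [2–5]. Finite-memory learning in unknown decision processes is studied in [6], for agents without a clock.

Our memory model goes back to Cover [7], and is surveyed in [8]. Koplowitz [9] showed that, with a clock, $H+1$ states are in general necessary and sufficient for deciding among $H$ hypotheses with vanishing error. It is therefore to be expected that our exponent becomes positive at $K=m^n+1$. Our contribution is its value.

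The closest quantitative results concern two hypotheses. Brody and Verbin [10] and Steinberger [11] showed that the smallest coin bias detectable with a fixed number $K$ of states and $T$ tosses has order $(\log T)^{-(K-2)}$. Our lower bound follows their strategy of removing one state at a time through collisions, here for many hypotheses and controlled, dependent observations. Our basic test uses the nested AND–OR amplifier of [10, 12].

Combining these tools with the champion method does not reach the lower bound. The main new ingredient is the naming scheme of Sections 3.4 and 3.5, which closes the gap. It assigns integers to intervals as in systematic sampling [13], and its purpose resembles renaming in distributed computing [14]. We know of no earlier determination of this prior-averaged rate.

## 2 Setup

### 2.1 Environments and rewards

There are $n\ge2$ states and $m\ge2$ actions. An environment $x$ specifies a distribution $x(s,a)$ over next states for each state–action pair. As in [1], the environment $X$ is uniformly distributed, so its rows are independent and uniform on the simplex.

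Fix a non-constant reward $r$ over states with values in $(0,1)$, a discount rate $0<\gamma<1$, and a starting distribution $v_0$ with full support. After each step the episode ends with probability $1-\gamma$, and a new one starts from $v_0$. The state $S_t$ thus starts from $v_0$ and moves according to

$$P(s,a)=\gamma\,x(s,a)+(1-\gamma)v_0 .$$

All entries of $P$ are at least $\eta=(1-\gamma)\min_s v_0(s)>0$.

### 2.2 Policies

A policy maps states to actions. We write

$$N=m^n,\qquad D=n(m-1),$$

and number the policies $1,\dots,N$, with the $m$ constant policies last.

Policy $\pi$ has a stationary distribution $\mu_\pi\ge\eta$ and a *gain* $\rho_\pi=\mu_\pi\cdot r$. Summing a geometric series gives $\rho_\pi=(1-\gamma)(v_0\cdot r+V_\pi(x))$, where $V_\pi$ is the discounted value in [1]. The two notions of optimality therefore agree.

Let $\rho\in[0,1]^N$ be the vector of gains and $\rho^*$ its largest entry. The *gap* of policy $i$ is $g_i=\rho^*-\rho_i$. We denote the sorted gaps by $0=g_{(1)}\le\dots\le g_{(N)}=G$.

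We use the following standard facts [15, Chapter 8]. Each policy has a bias vector $h_\pi$, unique up to a constant, satisfying

$$\rho_\pi+h_\pi=r+P_\pi h_\pi. \tag{1}$$

Writing $\operatorname{sp}f=\max f-\min f$, this gives $\operatorname{sp}(r)/2\le\operatorname{sp}h_\pi\le1/\eta$. There is a policy $\pi^*$ for which

$$\Gamma(s,a):=\big(P(s,\pi^*(s))-P(s,a)\big)\cdot h_{\pi^*}\ge0\quad\text{for all }s,a,$$

and any such policy is optimal. By (1), $\rho^*-r(s)=\Gamma(s,a)+P(s,a)\cdot h_{\pi^*}-h_{\pi^*}(s)$. Averaging this under $\mu_\pi$, or summing it along a trajectory with actions $A_t$, gives

$$g_\pi=\sum_s\mu_\pi(s)\Gamma(s,\pi(s)), \tag{2}$$

$$\sum_{t<T}\mathbb E[\rho^*-r(S_t)]=\sum_{t<T}\mathbb E\,\Gamma(S_t,A_t)+O(1). \tag{3}$$

### 2.3 Agents and regret

A *$K$-state agent* has a memory $M_t\in[K]=\{1,\dots,K\}$, with $M_0=1$. Its observation $Z_t$ consists of $S_t$ and a flag saying whether an episode has just started. It draws $(A_t,M_{t+1})$ from a distribution depending only on $(t,M_t,Z_t)$. Its expected regret per step is

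$$\operatorname{Reg}_T=\mathbb E\Big[\rho^*(X)-\frac1T\sum_{t<T}r(S_t)\Big],$$

where the expectation includes the choice of $X$.

The positive constants $c,C$ may change from line to line. They may depend on $n,m,K,r,\gamma,v_0$, but not on $x$ or $T$. Logarithms are natural except when we count bits.

## 3 Results

**Theorem 3.1.** *In the setting of Section 2, fix $K\ge N$ and let*

$$E=\min\{(D+1)(K-N),\ 2(K-2)\}.$$

*For all large $T$, every $K$-state agent has $\operatorname{Reg}_T\ge c(\log T)^{-E}$. There is a single $K$-state agent with $\operatorname{Reg}_T\le C(\log T)^{-E}$ for all large $T$.*

We begin by bounding the probability that many policies nearly tie. For $0\le d\le D$, let $B_d$ be the largest product $\prod_s m_s$ of integers $1\le m_s\le m$ with $\sum_s(m_s-1)=d$. This sequence is increasing, and

$$B_0=1,\quad B_1=2,\quad B_2=4,\quad B_{D-1}=N-N/m,\quad B_D=N.$$

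**Lemma 3.2.** *If $1\le d\le D$ and $B_{d-1}<k\le N$, then $\Pr(g_{(k)}\le\delta)\le C\delta^d$ for all $\delta>0$.*

*Proof.* By (2), a policy with gap at most $\delta$ uses only pairs with $\Gamma(s,a)\le\delta/\eta$. If there are more than $B_{d-1}$ such policies, at least $d$ of these pairs are not used by $\pi^*$.

Fix a policy $\pi$ and $d$ pairs which it does not use. Condition on the rows that $\pi$ uses, which determine $h_\pi$. The $d$ quantities $(P(s,\pi(s))-P(s,a))\cdot h_\pi$ are now independent. Their densities are bounded, because $\operatorname{sp}h_\pi\ge\operatorname{sp}(r)/2$. They all lie in $[0,\delta/\eta]$ with probability $O(\delta^d)$. Sum over $\pi$ and the choice of pairs. ∎

### 3.1 Proof Strategy and Notation

For the lower bound, we show that $K$ states cannot reliably distinguish $H$ environments which differ by a small multiple of $(\log T)^{-(K-H)}$. We apply this near ties of $H=2$ and $H=N$ policies.

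For the upper bound, we use the fact that every unoccupied memory state sharpens a measurement by a factor of $\log T$. The agent makes its finest measurement first, while its memory is empty. It stores one bit, which says whether the better of the two leading policies has the lower or the higher number. It does not store which policies these are, since a coarser measurement can recover that later. It then converts this bit into longer and longer names, until the name is the policy's own number.

Throughout, $T$ is large, $j=K-N$, $L=(\log T)/(100K)$, and $\|\cdot\|$ is the maximum norm. A quantity is *negligible* if it is smaller than every negative power of $L$ as $T\to\infty$, uniformly in $x$.

### 3.2 The lower bound

An *experiment* with $H$ hypotheses, $K$ states and length $\ell$ consists of a Markov chain $(U_t,Z_t)_{0\le t\le\ell}$ on $[K]\times[q]$ for each $\theta\in[H]$, such that:

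- The starting point is fixed and $U_{t+1}=f_t(U_t,Z_t)$. Neither the starting point nor the maps $f_t$ depend on $\theta$.
- The symbol $Z_{t+1}$ is drawn from a distribution $\nu_{t,\theta}(\cdot\mid U_t,Z_t)$.

The experiment has *floor* $\beta$ if all entries of these distributions are at least $\beta$. It has *spread* $\lambda$ if changing $\theta$ changes each entry by at most $\lambda$. Its *error* is the least probability of guessing a uniform $\theta$ wrongly from $U_\ell$.

**Lemma 3.3.** *For $K\ge H\ge2$, $q\ge 1$ and $\beta>0$, there is $c>0$ with the following property. If $T\ge3$, every experiment with these parameters, length at most $T$ and spread $\lambda\le c(\log T)^{-(K-H)}$ has error at least $c$.*

The proof is in Appendix A. We now find many such experiments among the environments. Choose action sets $\mathcal A_s$, each containing action $1$. Let $\Theta=\prod_s\mathcal A_s$, regarded as a set of policies, and let $d=\sum_s(|\mathcal A_s|-1)$.

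**Lemma 3.4.** *For all small $\Delta>0$, there are a set $Y$ of environments with prior probability at least $c\Delta^d$ and volume-preserving injections $x\mapsto x^\theta$ on $Y$, one for each $\theta\in\Theta$, such that:*

1. *$\|x^\theta-x\|\le C\Delta$, and all entries of $x^\theta$ are at least $1/(2n)$.*
2. *In $x^\theta$, policy $\theta$ is optimal and $\Gamma(s,a)\ge\Delta/2$ whenever $a\ne\theta(s)$.*

*Proof.* Let $h$ be the bias of the policy which always takes action $1$. Put $b(s,a)=(P(s,a)-P(s,1))\cdot h$ and $\omega=1/(100n)$. Define $Y$ by the following conditions, with distances in $\ell_1$:

- Each $x(s,1)$ is within $\omega$ of uniform, and each $x(s,a)$ is within $\omega$ of $x(s,1)$.
- $|b(s,a)|\le\Delta$ for $a\in\mathcal A_s$, and $b(s,a)\le\Delta$ for all other $a$.

Given the rows of action $1$, each other row is confined to a ball. For $d$ rows we keep a central slab of width comparable to $\Delta$, and for the rest we keep at least half of the ball. Hence $\Pr(Y)\ge c\Delta^d$.

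Let $e_+$ and $e_-$ be the unit vectors at the first states where $h$ is largest and smallest. Define

$$x^\theta(s,a)=x(s,a)+3\Delta\big(\mathbf 1\{a=\theta(s)\}-\mathbf 1\{1=\theta(s)\}\big)\frac{e_+-e_-}{\gamma\operatorname{sp}h}.$$

This fixes the rows of action $1$ and, given those rows, translates the others. It is therefore injective and preserves volume. For small $\Delta$, all rows of $x^\theta$ are within $3\omega$ of uniform. This proves (i.e. gives both bounds in) the first claim, and shows that any two rows have total variation distance at most $1/20$.

In $x^\theta$ we have $b(s,\theta(s))-b(s,a)\ge\Delta$ for $a\ne\theta(s)$, and $|b(s,\theta(s))|\le4\Delta$. By (1), the vector $\phi=h_\theta-h$ satisfies

$$\phi(s)=b(s,\theta(s))+(P_\theta\phi)(s)+\text{constant}.$$

So $\operatorname{sp}\phi\le8\Delta+\operatorname{sp}(\phi)/20$, which gives $\operatorname{sp}\phi\le10\Delta$. For $a\neq\theta(s)$, it follows that

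$$\big(P(s,\theta(s))-P(s,a)\big)\cdot h_\theta\ge\Delta-\frac{10\Delta}{20}=\frac\Delta2.$$

This proves the second claim. ∎

**Theorem 3.5.** *For $K\ge N$ and large $T$, every $K$-state agent has $\operatorname{Reg}_T\ge c(\log T)^{-E}$.*

*Proof.* Let $H=|\Theta|\ge2$ and $\Delta=c_0(\log T)^{-(K-H)}$, with $c_0$ small. Fix $x\in Y$. Sample in advance $Z_0$ and the agent's response to every triple $(t,u,z)$.

For each $1\le t<T$, running the agent until time $t$ in the environments $x^\theta$ is then an experiment. It has $q=2n$, floor $\beta=\min\{\eta,\gamma/(2n)\}$ and spread $O(\Delta)$. As a guess for $\theta$, take the policy that memory state $M_t$ would follow at time $t$ on flagged observations. By Lemma 3.3 this guess is wrong with probability at least $c$. When it is wrong, $A_t\ne\theta(S_t)$ with conditional probability at least $\beta$.

By (3), the regret per step in $x^\theta$, averaged over $\theta$, is at least $c\Delta-C/T$. Also by (3), the regret in every environment is at least $-C/T$. Since each map $x\mapsto x^\theta$ preserves volume, integrating over $Y$ gives

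$$\operatorname{Reg}_T\ge c\Delta^{d+1}-C/T.$$

Apply this with $(H,d)=(2,1)$ and with $(H,d)=(N,D)$. ∎

### 3.3 Measuring with spare states

The upper bound is trivial when $K=N$, so from now on $j\ge1$. Our agent follows a fixed schedule of routines. During a routine, its actions depend only on the time and the current environment state.

**Lemma 3.6 (Tests).** *Let $\Phi$ be an affine function on $\mathbb R^N$ whose coefficients and constant term lie in $[-5,5]$. Let $u\ne v$ be memory states, and suppose that $p\ge1$ other states are known to be unoccupied. There is a routine of $O(T^{1/3})$ steps which takes an agent in state $u$ to $u$ or $v$, and does not affect an agent in any other state.*

*The agent moves to $v$ if $\Phi(\rho)>0$ and stays at $u$ if $\Phi(\rho)<0$, except with probability at most*

$$2\exp(-cL^p|\Phi(\rho)|)+CT^{-c},$$

*conditionally on any past.*

We call this a test of *order* $p$. The proof is in Appendix B. With one more spare state, the agent can act on an estimate of the whole vector $\rho$ without storing it.

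**Lemma 3.7 (Updates).** *Suppose the memory lies in $[k]$ and $p=K-k-1\ge1$. Let $F:[k]\times[0,1]^N\to[k]$ satisfy $F(u,y)\ge u$, and let $R:[0,1]^N\to[L^{-p},1]$ be $\frac14$-Lipschitz. There is a routine of $L^{O(1)}$ tests which always ends in $[k]$. Except with probability*

$$C\exp(-cL^pR(\rho))+CT^{-c},$$

*it takes $u$ to $F(u,y)$ for some $y$ with $\|y-\rho\|\le2R(\rho)$.*

*Proof.* Take the grid in $[0,1]^N$ of spacing $1/\lceil L^p\rceil$. For $u=k,k-1,\dots,1$, and for each grid point $y$ with $F(u,y)>u$, do the following.

1. Send state $u$ to state $k+1$.
2. For each of the $2N$ functions $\pm(\rho_i-y_i)-R(y)$, run a test of order $p$ from $k+1$ back to $u$.
3. Send state $k+1$ to $F(u,y)$.

An agent which is moved by step 3 is never moved again, because larger states have already been processed.

If $\|y-\rho\|>2R(\rho)$, the Lipschitz condition shows that one of the tested functions is at least $\|y-\rho\|/4$. The probability of a move at $y$ is then at most $2\exp(-cL^p\|y-\rho\|)+CT^{-c}$. Summed over all such grid points, this is within the stated bound.

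Let $y_0$ be a grid point nearest to $\rho$. If $F(u,y_0)=u$, staying at $u$ is a correct outcome. Otherwise, all functions tested at $y_0$ are at most $-R(y_0)/2\le-R(\rho)/4$. The agent then moves at $y_0$ or earlier, except with the stated probability. ∎

### 3.4 Naming policies

Put $B=N-N/m$, so that $2\le B\le N-m$. By (2), some pair has $\Gamma(s,a)\ge G$, and every policy using that pair has gap at least $\eta G$. Exactly $B$ policies avoid the pair, and one constant policy uses it. Hence

$$g_{(B+1)}\ge\eta G,\qquad \max_{i>N-m}g_i\ge\eta G. \tag{4}$$

For an estimate $y\in[0,1]^N$ of $\rho$, write $g_i(y)=\max_ly_l-y_i$ and $G(y)=\max_ig_i(y)$.

Names come in *levels* $k=2,\dots,B+1$, and level $k$ uses $\min(k,B)$ memory states. Each level has a scale $\sigma_k$ and a measurement radius $R_k$. Let $\kappa\le\eta/8$ be a sufficiently small positive constant. For $2\le k\le B$, set

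$$p_k=K-1-\min(k+1,B),\qquad \sigma_k=2^kL^{1/D-p_k},\qquad R_k=\kappa\sigma_k .$$

At the last level, the scale and radius depend on $y$:

$$\sigma_{B+1}(y)=\max\{\eta G(y)/4,\ L^{-j}\},\qquad R_{B+1}(y)=\max\{\kappa G(y),\ L^{-j}\}.$$

Since $p_k\ge j+1$ and $D\ge2$, we have $\sigma_B=o(L^{-j})$. Thus $\sigma_{k+1}\ge2\sigma_k$ for all $k\le B$ and all $y$.

Let $\psi(z)$ equal $1$ on $[0,\frac12]$, $2-2z$ on $[\frac12,1]$, and $0$ beyond $1$. Put $\varepsilon_k=2^{k-N}/(4N)$, and define weights and their partial sums by

$$w^k_i(y)=(1+\varepsilon_k)\,\psi\!\left(\frac{g_i(y)}{\sigma_k(y)}\right),\qquad W_i^k(y)=\sum_{l\le i}w^k_l(y).$$

Think of the policies as consecutive intervals with these lengths. Poor policies take up no room. A nearly optimal policy has *full weight* $1+\varepsilon_k$, so its interval contains an integer, which can serve as its name. For integers $u\ge1$, define

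$$\operatorname{Name}_k(i,y)=\min\{k,B,\lfloor W^k_i(y)\rfloor\},\qquad \operatorname{Read}_k(u,y)=\min\{i:W_i^k(y)\ge u-\varepsilon_k/2\}.$$

The second expression is undefined if the set is empty.

A name will be written using one estimate and read using another. Call $y$ *$k$-accurate* if $\|y-\rho\|\le2R_k(\rho)$. Suppose that

$$G\ge L^{-j}/\kappa. \tag{5}$$

Then $\sigma_{B+1}(\rho)=\eta G/4$ and $R_{B+1}(\rho)=\kappa G$. The radii increase with $k$, so a $k$-accurate estimate is also $(k+1)$-accurate. Passing from $\rho$ to a $k$-accurate $y$ changes each gap, and the scale, by $O(\kappa)\sigma_k(\rho)$. For small $\kappa$, this gives

$$\sum_i|w_i^k(y)-w_i^k(\rho)|\le\varepsilon_k/8,\qquad\quad w_i^k(y)>0\ \Longrightarrow\ g_i\le2\sigma_k(\rho). \tag{6}$$

Call level $k$ *crowded* if more than $\min(k,B)$ policies have gap at most $2\sigma_k(\rho)$. By (4) and (5), levels $B$ and $B+1$ are not crowded.

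**Lemma 3.8.**

1. *For any $y$, if $i=\operatorname{Read}_k(u,y)$ is defined, then $i\ge u$ and $w_i^k(y)>0$. If also $k\le B$, then $w_i^{k+1}(y)$ is full and $W_i^{k+1}(y)\ge u$.*
2. *Assume (5). Let $y,y'$ be $k$-accurate, and let $w_i^k(y)$ be full. Then $\operatorname{Read}_k(\operatorname{Name}_k(i,y),y')$ is defined. It equals $i$ if level $k$ is not crowded.*

*Proof.* Write $\varepsilon=\varepsilon_k$. For the first part, $u\le i(1+\varepsilon)+\varepsilon/2<i+1$, and the weight of $i$ is positive by minimality. Thus $g_i(y)<\sigma_k\le\sigma_{k+1}(y)/2$, so its next weight is full. Every weight grows by a factor of at least $(1+2\varepsilon)/(1+\varepsilon)$, and hence

$$W_i^{k+1}(y)\ge\frac{1+2\varepsilon}{1+\varepsilon}\Big(1-\frac\varepsilon2\Big)u\ge u .$$

For the second part, let $u=\operatorname{Name}_k(i,y)\ge1$. By (6), $W_i^k(y')\ge u-\varepsilon/4$, so the reading is defined. If the level is not crowded, at most $\min(k,B)$ weights at $y$ are positive, and so $u=\lfloor W_i^k(y)\rfloor$. Then $W^k_{i-1}(y)=W_i^k(y)-1-\varepsilon<u-\varepsilon$. By (6), $W^k_{i-1}(y')<u-\varepsilon/2$, so the reading is $i$. ∎

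### 3.5 An agent attaining the bound

The first name is written using all $K-2$ remaining states for measurement.

**Lemma 3.9.** *Starting from state $1$, a routine of $L^{O(1)}$ tests produces a state $u\in\{1,2\}$. There is a policy $i_1$, determined by $u$ and $\rho$, such that:*

1. *Averaged over the prior, $\mathbb E\,g_{i_1}=O(L^{-2(K-2)})$.*
2. *Assume (5). Except with negligible probability, $g_{i_1}\le\kappa\sigma_2$ and, for every $2$-accurate $y$, the policy $\operatorname{Read}_2(u,y)$ is defined and equals $i_1$ unless level $2$ is crowded.*

*Proof.* Write $\varepsilon=\varepsilon_2$ and $\lambda=L^{-(K-2)}$. Let $\delta_0\in(\sigma_2/2,\sigma_2)$ be the gap at which the level-$2$ weight is $1-\varepsilon$. Give each ordered pair of policies a score,

$$Q_{il}=2\rho_i+\rho_l\quad(i\ne l),\qquad Q_{ii}=3\rho_i-\delta_0 .$$

Label the pair $(i,l)$ with $2$ if $l<i$, and with $1$ otherwise.

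Let a threshold $\tau$ increase from $-1$ to $3$ in steps of $\lambda$. At each threshold, and for each pair, test $Q_{il}-\tau$ with order $K-2$, moving from the other label to the label of $(i,l)$.

Let $Q^*$ be the highest score. Let $(i,l)$ be a highest-scoring pair among those carrying the final label $u$, with ties broken by a fixed rule. Put $i_1=i$ and $\xi=Q^*-Q_{il}$. We claim that

$$\Pr(\xi>2\delta\mid x)\le Ce^{-c\delta/\lambda}+CT^{-c}. \tag{7}$$

After adjusting constants, it suffices to treat $2\lambda\le\delta\le1$. Choose a threshold $\tau_0\in[Q^*-\delta,Q^*-\delta/2]$. The test of the best pair at $\tau_0$ has margin at least $\delta/2$. At any $\tau\ge\tau_0$, a pair scoring below $Q^*-2\delta$ falls short by at least $\delta+\tau-\tau_0$. If all these tests are correct, then $\xi\le2\delta$. Summing their error probabilities proves (7).

The deficit $3\rho^*-Q_{il}$ is $2g_i+g_l$ when $i\ne l$, and $3g_i+\delta_0$ when $i=l$. Its least possible value is $\min(g_{(2)},\delta_0)$. Since $g_i+g_l\ge g_{(2)}$ for distinct policies, both cases give $g_i\le\xi$. Moreover, $g_i=0$ unless $g_{(2)}\le\xi$. By (7) and Lemma 3.2, up to a negligible term,

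$$\mathbb E\,g_i\le C\sum_{z\ge1}z\lambda\,e^{-cz}\Pr(g_{(2)}\le z\lambda)=O(\lambda^2).$$

For the second claim, $\sigma_2/\lambda\ge L$, so $\xi\le\kappa\sigma_2$ except with negligible probability. Policy $i$ then has full weight at every $2$-accurate $y$. There are three cases, in each of which we use that $\kappa$ is small.

- If $l<i$, then $u=2$ and $g_l\le\delta_0+\xi$. So $w^2_l(y)\ge1-3\varepsilon/2$ and $W_i^2(y)\ge2-\varepsilon/2$, and the reading is defined. If the level is not crowded, only $l$ and $i$ have positive weight, and the reading is $i$.
- If $l>i$, then $u=1$, so the reading is defined. Again $w_l^2(y)>0$. If the level is not crowded, $i$ is the first policy of positive weight, and the reading is $i$.
- If $l=i$, then $u=1$ and $g_{(2)}\ge\delta_0-\xi>g_i$. Thus $i$ is optimal, and every other policy has weight below $1-\varepsilon/2$. The reading is defined. If the level is not crowded, at most one other weight is positive, and the reading is $i$. ∎

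The full learning procedure has four stages. We call the constant policies $N-m+1,\dots,N-1$ *hosts*. In each update, $F(u,y)=u$ whenever the reading is undefined.

**Stage 1.** Run the routine of Lemma 3.9.

**Stage 2.** For $k=2,\dots,B$, apply Lemma 3.7 on $\min(k+1,B)$ states, with order $p_k$, radius $R_k$ and

$$F(u,y)=\operatorname{Name}_{k+1}(\operatorname{Read}_k(u,y),y).$$

**Stage 3.** Apply Lemma 3.7 on $N-1$ states, with order $j$ and radius $R_{B+1}$. For $u\le B$, let $i=\operatorname{Read}_{B+1}(u,y)$. If $i<N$, set $F(u,y)=i$. If $i=N$, let $F(u,y)$ be a host $l$ with the least $y_l$. For $u>B$, set $F(u,y)=u$.

**Stage 4.** Let $\bar\rho$ be the mean gain of the $m$ constant policies. For each host $l$, test $\bar\rho-\rho_l$ with order $j$, moving from $l$ to $N$.

In Stage 3, policy $N$ borrows the state of a clearly inferior policy, which frees the extra state that an update needs. Stage 4 undoes the loan. Every update satisfies $F(u,y)\ge u$, by the first part of Lemma 3.8 and because all hosts exceed $B$. The procedure always ends in a state $J\in[N]$.

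**Lemma 3.10.** *For every environment $x$, up to a negligible term,*

$$\mathbb E[g_J\mid x]\le CGe^{-cL^jG}+\mathbb E[g_{i_1}\mid x]+\sum_{k=2}^{B-1}2\sigma_k\,\mathbf 1\{g_{(k+1)}\le2\sigma_k\}.$$

*Proof.* We always have $g_J\le G$, so the first term covers environments violating (5). Assume (5).

Stages 1 and 2 fail with negligible probability, because $L^{p_k}R_k\ge\kappa L^{1/D}$. Stage 3 fails with probability at most $Ce^{-cL^jG}+CT^{-c}$. Suppose that none of them fails, and let $i_k$ be the policy read at level $k$.

By Lemmas 3.8 and 3.9 and induction, each $i_k$ is defined, and $i_k=i_{k-1}$ unless level $k$ is crowded. If it is crowded, (6) gives $g_{i_k}\le2\sigma_k$. The gap of $i=i_{B+1}$ is therefore at most $g_{i_1}$ plus the sum in the statement. It is also at most $2\sigma_B=o(G)$.

It remains to check that Stage 4 ends at $i$. This is immediate if $i$ is not a constant policy. Otherwise, let $g^+$ be the largest gap of a constant policy, so that $g^+\ge\eta G$ by (4).

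- If $i$ is a host, then $\bar\rho-\rho_i\le g_i-g^+/m\le-cG$. The correct outcome of the test is to stay at $i$.
- If $i=N$, then $g^+$ is attained at a host, and the chosen host $l$ has $g_l\ge g^+-4\kappa G$. Hence

$$\bar\rho-\rho_l\ge g_l-\frac{(m-1)g^++g_N}{m}\ge\frac{g^+-g_N}m-4\kappa G\ge cG.$$

  The correct outcome is to move to $N$.

In either case, the test errs with probability at most $2e^{-cL^jG}+CT^{-c}$. ∎

The intermediate levels give up one state to the update routine. The next inequality, proved in Appendix C, shows that they can afford to.

**Lemma 3.11.** *If $2\le d\le D-1$, then $(d+1)(K-B_d-1)\ge E+1$.*

**Theorem 3.12.** *For $K>N$, there is a $K$-state agent with $\operatorname{Reg}_T=O((\log T)^{-E})$.*

*Proof.* Average Lemma 3.10 over the prior. By Lemma 3.2, $\Pr(G\le\delta)\le C\delta^D$, so the first term contributes at most

$$C\sum_{z\ge1}(zL^{-j})^{D+1}e^{-cz}=O(L^{-(D+1)j}).$$

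The second contributes $O(L^{-2(K-2)})$, by Lemma 3.9. For $2\le k\le B-1$, choose $d$ with $B_{d-1}<k+1\le B_d$. Then $2\le d\le D-1$ and $p_k\ge K-B_d-1$. By Lemmas 3.2 and 3.11, the $k$-th summand contributes

$$O(\sigma_k^{d+1})=O\big(L^{1-(d+1)(K-B_d-1)}\big)=O(L^{-E}).$$

Thus $\mathbb E\,g_J=O((\log T)^{-E})$. The procedure takes $L^{O(1)}T^{1/3}\le\sqrt T$ steps.

Now divide time into epochs of lengths $2,4,8,\dots$. In each sufficiently long epoch, reset the memory, run the procedure for that length, and then follow policy $J$. The expected total regret in any initial segment of epoch $i$ is $O(2^{i/2}+2^ii^{-E})$. Summing over the epochs begun before time $T$ gives $O(T(\log T)^{-E})$. ∎

Theorems 3.5 and 3.12 together prove Theorem 3.1.

*Remark.* Outside the learning phases, which have density zero, this agent's memory lies in $[N]$. By the bound on $\mathbb E\,g_J$ and Lemma 3.2, it equals the optimal policy with probability tending to one. The optimal policy is uniformly distributed on $[N]$ [1]. Fano's inequality therefore gives $I(X;M_t)\to n\log m$ along these times.

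## 4 Conclusion

We have determined, up to constant factors, the least expected regret of a clocked agent with any fixed number $K\ge m^n$ of memory states. The agent attaining it ends up with the $n\log m$ bits identified in [1]. It learns the most delicate bit first, and leaves the others in the environment until it no longer needs the workspace.

The same order holds for every prior whose density lies between two positive constants, since the regret in each environment is nonnegative up to $O(1/T)$. It also holds for time-averaged reward without episodes, under the uniform prior on environments whose transition probabilities are all at least a fixed $\eta\in(0,1/n)$. This is the case of uniform $v_0$ and $\gamma=1-n\eta$, because our agent ignores the flag and our lower bound allows it.

We have not determined the exponent for time-averaged reward under the untruncated prior, where nearly absorbing states create further ties. The results are asymptotic in $T$, with constants that depend heavily on $n$, $m$ and $K$. The construction also relies on the clock, which is not counted as memory.

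## Appendix

### A Proof of Lemma 3.3

We use induction on $K$, for all $q$ and $\beta$ at once.

**The case $K=H$.** Let $e_t$ be the least sum, over hypotheses, of the error probabilities of a guess based on $U_t$. Then $e_0=e_1=H-1\ge\beta$. For $t\ge1$, every value of $Z_t$ has probability at least $\beta$ given $U_t$ and $\theta$.

Let $\chi$ be an optimal guessing rule at time $t+1$. If $z\mapsto\chi(f_t(u,z))$ is constant for every $u$, then $e_{t+1}\ge e_t$. Otherwise, at most $H-1$ of these $H$ functions are constant, so there is a $\theta$ to which none of them is identically equal. Under this $\theta$, the guess is wrong with probability at least $\beta$. Hence $e_{t+1}\ge\min(e_t,\beta)$, and the error is at least $\beta/H$.

Now let $K>H$. We may assume that $\lambda>0$ and $\ell\ge1$.

**Removing idle steps.** Since the starting point is fixed, we may take $f_0$ to be constant. Call step $t$ *idle* if $f_t(\cdot,z)$ is the same permutation for all $z$. After renaming states, idle steps leave $U$ unchanged. We absorb each run of idle steps into the distribution of the next symbol.

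This preserves the floor. Each absorbed step contracts $\ell_1$ distances between symbol distributions by a factor of at most $1-q\beta$, and adds at most $q\lambda$ to the distance between hypotheses. The new spread is therefore at most $\lambda/\beta$.

Every remaining step has $f_t(u,z)=f_t(u',z')$ for some $u\ne u'$ and some $z,z'$. Otherwise the $K$ nonempty sets $f_t(u,[q])$ would be disjoint, hence singletons, and the step would be idle.

**Creating collisions.** For each $t\ge1$, independently draw a bit $b_t$ with mean $q\beta/2$ and a uniformly random function $\zeta_t:[K]\to[q]$. If $b_t=1$, set $Z_t=\zeta_t(U_t)$. Otherwise draw $Z_t$ from the distribution

$$\frac{\nu_{t-1,\theta}-\beta/2}{1-q\beta/2}.$$

This does not change the law of the experiment. Conditionally on all the $b_t$ and $\zeta_t$, the process is still a Markov chain. Each of its transition probabilities under one hypothesis is at least $1-2\lambda/\beta^2$ times the same probability under any other.

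Call $t\ge2$ a *cut* if $b_{t-1}=b_t=1$ and the map $u\mapsto f_{t-1}(u,\zeta_{t-1}(u))$ is not injective. Also call $0$ a cut. At a cut, $(U_t,Z_t)$ lies in a set of at most $K-1$ values which does not depend on $\theta$.

Distinct even times are cuts independently, each with probability at least $(q\beta/2)^2/q^2=\beta^2/4$. With probability at least $1/2$, the cuts therefore divide $[0,\ell]$ into pieces of length at most $C\log T$. Fix bits and functions for which this happens.

**Removing a state.** The transition matrices $A_\theta$ across any piece satisfy $A_\theta\ge(1-\lambda')A_{\theta'}$ entrywise, where $\lambda'=C\lambda\log T$. For small $c$, we have $\lambda'\le1/2$.

After the last cut, replace every $A_\theta$ by $A_1$. This increases the error by a factor of at most two. It also makes the guess a randomised function of the state at the last cut.

For a piece between two cuts, let $\bar A$ be the mean of the $A_\theta$, and put

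$$A'_z=\frac{A_z-(1-\lambda')\bar A}{\lambda'}\qquad(z\in[H]).$$

These matrices are stochastic and have mean $\bar A$, so

$$A_\theta=\sum_{z\in[H]}\Big(\frac{1-\lambda'}H+\lambda'\mathbf 1\{z=\theta\}\Big)A'_z .$$

Crossing the piece thus amounts to drawing one symbol $z$ from the bracketed distribution and applying $A'_z$. Sample in advance a successor from every row of every $A'_z$, and add one initial step to draw the first symbol.

We obtain a mixture of experiments, with weights independent of $\theta$. Each has $K-1$ states, $H$ symbols, floor $1/(2H)$, spread $\lambda'$ and length at most $T$. For small $c$, the induction hypothesis gives each of them error at least some $c'>0$. The original error is therefore at least $c'/4$. ∎

### B Proof of Lemma 3.6

Write $\Phi=\Phi(\rho)=a_0+\sum_ia_i\rho_i$.

**Rounds.** In one *round*, the agent follows each policy $i$ in turn for $W=\lceil T^{1/4}\rceil$ steps. At each step, it raises an alarm with probability

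$$1-\exp\big((a_ir(S_t)+a_0/N-10)/W\big).$$

By (1), the total reward while following policy $i$ equals $W\rho_i$, plus a martingale with bounded increments, plus $O(1)$. The average reward is therefore within $O(W^{-1/2})$ of $\rho_i$ in mean absolute value, from any starting state. Given any past, a round has no alarm with probability $e^{\Phi-10N}+O(W^{-1/2})$.

We will use at most $T^{0.03}$ rounds. At a cost of $O(T^{0.03-1/8})$ in probability, we may thus treat the rounds as independent, each containing an alarm with probability $f_0=1-e^{\Phi-10N}$.

**Nested moves.** The routine $\operatorname{Move}_0(u,v)$ runs one round, and sends $u$ to $v$ at any alarm. The routine $\operatorname{Move}_{k+1}(u,v)$ takes an unoccupied state $u'$ and does the following.

1. Send $u$ to $u'$.
2. Run $\operatorname{Move}_k(u',u)$ a total of $n_k$ times.
3. Send $u'$ to $v$.

By induction, $\operatorname{Move}_k$ uses $k$ spare states, leaves them unoccupied, and affects only an agent starting at $u$. It moves that agent with probability $f_k$, where $f_{k+1}=(1-f_k)^{n_k}$.

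Let $\varphi_k$ be the value of $f_k$ when $\Phi=0$, and choose

$$n_k=\left\lceil \frac{L}{-\log(1-\varphi_k)}\right\rceil .$$

For large $T$, we have $e^{-2L}\le\varphi_k\le e^{-L}$ for all $k\ge1$. The test runs $\operatorname{Move}_p(u,v)$ a total of $\lceil1/\varphi_p\rceil$ times. This takes at most $e^{3KL}=T^{0.03}$ rounds, and hence $O(T^{1/3})$ steps.

**Amplification.** Put $y_k=\log(f_k/\varphi_k)$. Then $y_1=n_0\Phi$, with $n_0\ge L/(10N)$, and

$$y_{k+1}=\log\varphi_{k+1}\cdot\left(\frac{\log(1-f_k)}{\log(1-\varphi_k)}-1\right).$$

The function $-\log(1-f)$ is convex and vanishes at zero. So the fraction is at least $e^{y_k}$ when $y_k\ge0$, and at most $e^{y_k}$ when $y_k\le0$. Consequently $y_{k+1}$ has the opposite sign to $y_k$, and

$$|y_{k+1}|\ge L(1-e^{-|y_k|})\ge\frac L2\min(|y_k|,1).$$

By induction, $|y_p|\ge c\min(L^p|\Phi|,L)$. When $p$ is even, we run the construction with $-\Phi$ in place of $\Phi$, so that $y_p$ always has the sign of $\Phi$.

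If $y_p<0$, the agent moves with probability at most $\lceil1/\varphi_p\rceil f_p\le2e^{-|y_p|}$. If $y_p>0$, it stays with probability at most $\exp(-e^{y_p})\le e^{-y_p}$. Since $e^{-cL}$ is a negative power of $T$, the lemma follows. ∎

### C Proof of Lemma 3.11

There is nothing to prove unless $D\ge3$. Let $\Lambda$ be the affine function with $\Lambda(1)=4$ and $\Lambda(D)=(D+1)N$. Then $(d+1)K-\Lambda(d)$ is affine in $d$, and its values at $1$ and $D$ are the two terms defining $E$. It is therefore at least $E$ on $[1,D]$. Both sides of the lemma are integers, so it suffices to show that

$$(d+1)(B_d+1)<\Lambda(d)\qquad(2\le d\le D-1).$$

The product defining $B_d$ is largest when its factors are as equal as possible. Hence $B_{d+1}-B_d$ is the product of the $n-1$ largest factors, which is nondecreasing in $d$. So $B_d$ is increasing and convex, and $(d+1)(B_d+1)$ is convex. We need only check the endpoints.

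At $d=2$, the inequality reads $(D+1)N>11D-7$. This holds when $N\ge11$, and in the remaining cases $(N,D)=(8,3)$ and $(9,4)$.

At $d=D-1$, it reads $D(D-1)(N/m-1)>2N-4$. Since $(n,m)\ne(2,2)$, we have $N/m\ge3$ and $D\ge m+1$. Thus $N/m-1\ge2N/(3m)$ and $D(D-1)\ge3m$, so the left side is at least $2N$. ∎
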